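\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{A Short Proof of Exponential Spectral Decay\\
in Amplitude Sampling of Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delta-ramp encoder adds a ramp to a signal and records the times at which the sum reaches equally spaced levels. Up to a linear term, these times are uniform samples of an associated amplitude-time function. Mart\'inez-Nuevo, Lai, and Oppenheim showed that the spectrum of this function decays exponentially if the signal is real, bandlimited to $\sigma$ rad/s, and bounded by $A/(1+t^2)$, and the slope exceeds $A\sigma$ in absolute value. Their proof continues an inverse function analytically to a complex strip. In this paper, we prove their theorem while inverting only on the real line. The argument consists of a substitution, a Taylor expansion, and a shift of the line of integration. It gives an explicit constant and a strictly larger exponent, and it needs the real bandlimited signal only to be integrable and bounded by $A$. For this wider class the exponent is optimal. We also show that, for a nonzero signal in the class, the amplitude-time function is nonbandlimited for every such slope.
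\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ime} encoding describes a signal by a sequence of instants instead of a sequence of amplitudes. Amplitude sampling \cite{MLO,MNthesis,Lai} is a scheme of this kind. A ramp is added to the source signal $f$ so that $g(t)=\alpha t+f(t)$ is monotonic, and the crossings of equally spaced levels then provide uniform samples of $h(u)=g^{-1}(u)-u/\alpha$. How well these samples can be interpolated depends on the spectrum of $h$.

The main result on this spectrum is due to Mart\'inez-Nuevo, Lai, and Oppenheim \cite[Theorem 2]{MLO}. Let $f$ be real, continuous, and bandlimited to $\sigma$ rad/s, with $|f(t)|\leq A/(1+t^2)$, and let $|\alpha|>A\sigma$. Their theorem states that $g$ is invertible on $\mathbb{R}$ and that, for some $C>0$,
\begin{equation}
\label{eq:old}
|\hat h(\xi)|\leq Ce^{-2\pi|\xi|b},\qquad \xi\in\mathbb{R},\quad 0\leq b<a,
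\end{equation}
where
\begin{equation}
\label{eq:a}
a=\frac{|\alpha|}{\sigma}\log\Big(\frac{|\alpha|}{A\sigma}\Big)-\frac{|\alpha|-A\sigma}{\sigma}.
\end{equation}
The only earlier proof known to us is that of \cite[Appendix B]{MLO}. It shows that $g$ is injective on complex disks, joins the local inverses by analytic continuation, and follows the boundaries of the disks to fit a strip inside their images. It then derives the decay of $h$ in that strip from a Phragm\'en--Lindel\"of estimate. The last step is a standard theorem that shifts the line of integration in the Fourier integral of $h$.

Inverses of a ramp plus an oscillation have a long history in other fields. Bessel solved Kepler's equation by changing variables in the integrals for the Fourier coefficients of such an inverse \cite[Chapter XVII]{Watson}. Kapteyn's inequality for the resulting Bessel functions is proved by moving the contour of integration \cite[Section 8.7]{Watson}. The same substitution was applied to the inviscid Burgers equation by Platzman \cite{Platzman} and by Fournier and Frisch \cite{FF}, and is known there as the Fourier--Lagrangian representation \cite[Section 3]{FB}. For a sine wave, the complex singularities of the Burgers solution are located through the critical points of the Lagrangian map; see, for example, \cite[Section II C]{RFH}. Bounds for bandlimited functions away from the real axis are classical as well \cite{DS,Boas}.

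In this paper, we observe that the method of Bessel and Kapteyn carries over from a sine wave to every real integrable bandlimited signal. Substituting $u=g(t)$ \emph{before} shifting the line of integration removes $g^{-1}$ from the Fourier integral and leaves an entire integrand. None of the work on the complex inverse is then needed. The individual tools are those credited above, and our contribution is to combine them into a short proof of a stronger form of (\ref{eq:old}). Beyond calculus, the proof uses Fourier inversion, Cauchy's theorem for a rectangle, and Bernstein's inequality. We include the few lines that prove the last of these, and we use no result of \cite{MLO}.

Section \ref{sec:ramp} recalls the transformation from $f$ to $h$. Section \ref{sec:spectral} states the decay theorem and two complements, and Section \ref{sec:recon} gives the consequence for interpolation. The proofs are in the appendices. Appendix \ref{app:decay} alone is a complete proof of (\ref{eq:old}).

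Our convention for the Fourier transform is
\begin{equation}
\hat f(\xi)=\int_{\mathbb{R}}f(t)e^{-i2\pi\xi t}\,\mathrm{d}t,
\end{equation}
and $\|\cdot\|_p$ is the norm of $L^p(\mathbb{R})$. A continuous integrable function $f$ is bandlimited to $\sigma$ rad/s if $\hat f(\xi)=0$ for $2\pi|\xi|>\sigma$. In that case the inversion formula
\begin{equation}
\label{eq:inversion}
f(z)=\int_{2\pi|\xi|\leq\sigma}\hat f(\xi)e^{i2\pi\xi z}\,\mathrm{d}\xi
\end{equation}
extends $f$ to an entire function, which we also denote by $f$.

\section{Transformation by Ramp Addition}
\label{sec:ramp}
Given a real signal $f$ and a real slope $\alpha\neq0$, set
\begin{equation}
\label{eq:gh}
g(t)=\alpha t+f(t),\qquad h(u)=g^{-1}(u)-\frac{u}{\alpha}.
\end{equation}
The amplitude-time function $h$ is defined whenever $g$ is a bijection of $\mathbb{R}$. With level spacing $\Delta>0$, the encoder outputs the instants $t_n$ at which $g(t_n)=n\Delta$, so that $h(n\Delta)=t_n-n\Delta/\alpha$.

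The function $h$ is given only implicitly as a function of $u$. As a function of $t$ it is explicit, because (\ref{eq:gh}) gives
\begin{equation}
\label{eq:hg}
h(g(t))=-\frac{f(t)}{\alpha}.
\end{equation}
For this reason we compute $\hat h$ in the variable $t$.

\section{Spectral Properties}
\label{sec:spectral}
\subsection{Exponential Decay}
The following statement contains \cite[Theorem 2]{MLO}.

\begin{theorem}
\label{thm:decay}
Let $A,\sigma>0$. Suppose that $f:\mathbb{R}\to\mathbb{R}$ is continuous, integrable, and bandlimited to $\sigma$ rad/s, and that $\|f\|_\infty\leq A$. Let $\alpha$ be real with $r=|\alpha|/(A\sigma)>1$. Then $g$ is a bijection of $\mathbb{R}$, the function $h$ is continuous and integrable, and
\begin{equation}
\label{eq:main}
|\hat h(\xi)|\leq 6r\|f\|_1\,e^{-2\pi|\xi|a_\sigma},\qquad\xi\in\mathbb{R},
\end{equation}
where
\begin{equation}
\label{eq:asigma}
\begin{split}
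a_\sigma&=\max_{y\geq0}\big(|\alpha|y-A\sinh\sigma y\big)\\
&=A\big(r\arccosh r-\sqrt{r^2-1}\big).
\end{split}
\end{equation}
Moreover, $a_\sigma>a$. In particular, if $|f(t)|\leq A/(1+t^2)$, then (\ref{eq:old}) holds with $C=6\pi|\alpha|/\sigma$.
\end{theorem}

Appendix \ref{app:decay} contains the proof.

The two terms in (\ref{eq:asigma}) have a simple meaning. At distance $y$ from the real axis, the ramp contributes $|\alpha|y$ to $|\Imag g|$, and the signal can cancel at most $A\sinh\sigma y$ of it. We integrate along the line where the difference is largest. For $r=2$, for instance, $a\approx0.386A$ and $a_\sigma\approx0.902A$.

\subsection{Limits on the Decay}
It is shown in \cite[Theorem 3]{MLO} that, for nonconstant $f$, the function $h$ is nonbandlimited for all $\alpha>A\sigma$ except possibly one. This exception does not occur.

\begin{theorem}
\label{thm:nonBL}
If $f$ and $\alpha$ satisfy the hypotheses of Theorem \ref{thm:decay} and $f\not\equiv0$, then $\hat h$ does not have compact support.
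\end{theorem}

The argument is given in Appendix \ref{app:nonBL}.

The exponent (\ref{eq:asigma}) is, after scaling, the one in Kapteyn's inequality. It is therefore natural to test it on windowed sine waves. For $0<\tau<\sigma$, let $a_\tau$ be the maximum in (\ref{eq:asigma}) with $\tau$ in place of $\sigma$ and with the same $A$ and $\alpha$.

\begin{theorem}
\label{thm:sharp}
Let $A>0$, $0<\tau<\sigma$, and $|\alpha|>A\sigma$, and put $\epsilon=(\sigma-\tau)/2$. The signal
\begin{equation}
\label{eq:example}
f(t)=-\sgn(\alpha)\,A\sin(\tau t)\Big(\frac{\sin\epsilon t}{\epsilon t}\Big)^2
\end{equation}
satisfies the hypotheses of Theorem \ref{thm:decay}, and for this signal $|\hat h(\xi)|e^{2\pi|\xi|b}$ is unbounded for every $b>a_\tau$.
\end{theorem}

We prove this in Appendix \ref{app:sharp}.

The closed form in (\ref{eq:asigma}) shows that $a_\tau\to a_\sigma$ as $\tau\to\sigma$. Hence no exponent larger than $a_\sigma$ is valid for all signals in Theorem \ref{thm:decay}, even if the constant may depend on the signal. We make no claim of optimality for the smaller class defined by $|f(t)|\leq A/(1+t^2)$.

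\section{Reconstruction by Bandlimited Interpolation}
\label{sec:recon}
The recovery algorithms of \cite{MLO} start from the series
\begin{equation}
h_\Delta(u)=\lim_{N\to\infty}\sum_{|n|\leq N}h(n\Delta)\,\mathrm{sinc}(u/\Delta-n),
\end{equation}
where $\mathrm{sinc}(x)=\sin(\pi x)/(\pi x)$. Brown's aliasing theorem \cite{Brown} states that if $h$ is the inverse Fourier transform of an integrable function $\hat h$, then $\|h-h_\Delta\|_\infty\leq2\int_{|\xi|>1/(2\Delta)}|\hat h(\xi)|\,\mathrm{d}\xi$. Under the hypotheses of Theorem \ref{thm:decay}, integrating (\ref{eq:main}) therefore gives
\begin{equation}
\|h-h_\Delta\|_\infty\leq\frac{12r\|f\|_1}{\pi a_\sigma}\,e^{-\pi a_\sigma/\Delta}.
\end{equation}
This is the estimate of \cite[Proposition 6]{MLO} with an explicit constant and a larger exponent.

\section{Conclusion}
For a real integrable signal that is bandlimited to $\sigma$ rad/s and bounded by $A$, and for $|\alpha|>A\sigma$, the spectral decay of the amplitude-time function follows from one contour shift in the original time variable. The inverse function is needed only on the real line. The shorter argument also yields the best exponent for this class of signals.

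\appendices
\section{Proof of Theorem \ref{thm:decay}}
\label{app:decay}
We begin with Bernstein's inequality. Both the statement and the proof, which goes back to M.~Riesz and Boas, are classical; see \cite[Chapter 11]{Boas}.

\begin{lemma}
\label{lem:bernstein}
If $f$ is continuous, integrable, and bandlimited to $\sigma$ rad/s, then $\|f^{(n)}\|_p\leq\sigma^n\|f\|_p$ for $n\geq0$ and $p\in\{1,\infty\}$.
\end{lemma}

\emph{Proof:} The Fourier series of the triangular wave of period $4\sigma$ gives $i\omega=\sum_{k\in\mathbb{Z}}c_ke^{i\omega s_k}$ for $|\omega|\leq\sigma$, where
\begin{equation*}
c_k=\frac{4\sigma(-1)^k}{\pi^2(2k+1)^2},\qquad s_k=\frac{(2k+1)\pi}{2\sigma}.
\end{equation*}
Note that $\sum_k|c_k|=\sigma$. Differentiating (\ref{eq:inversion}) and inserting this series with $\omega=2\pi\xi$, we get $f^{(n+1)}(t)=\sum_kc_kf^{(n)}(t+s_k)$. The triangle inequality and induction on $n$ finish the proof.
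\hfill$\square$

\medskip
We now prove the theorem. Replacing $(f,\alpha)$ by $(-f,-\alpha)$ replaces $h(u)$ by $h(-u)$, so we may assume $\alpha>0$.

\textit{Step 1: Substitution.} By Lemma \ref{lem:bernstein}, we have $0<\alpha-A\sigma\leq g'\leq2\alpha$ on $\mathbb{R}$. Thus $g$ is an increasing bijection of $\mathbb{R}$ and $h$ is continuous. By (\ref{eq:hg}), the substitution $u=g(t)$ gives $\|h\|_1\leq2\|f\|_1$ and $\hat h(\xi)=\int_{\mathbb{R}}F(t)\,\mathrm{d}t$, where
\begin{equation}
\label{eq:F}
F(z)=-\frac{1}{\alpha}f(z)\,g'(z)\,e^{-i2\pi\xi g(z)}
\end{equation}
is entire. Since $h$ is real, $|\hat h|$ is even, and we may fix $\xi\geq0$.

\textit{Step 2: Taylor expansion.} For $t\in\mathbb{R}$ and $y\geq0$,
\begin{equation*}
f(t-iy)=\sum_{n=0}^{\infty}f^{(n)}(t)\frac{(-iy)^n}{n!}.
\end{equation*}
The derivatives $f^{(n)}(t)$ are real, so only odd $n$ contribute to the imaginary part. Applying Lemma \ref{lem:bernstein} term by term to this series, and to the corresponding one for $f'$, yields
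\begin{align*}
\int_{\mathbb{R}}|f(t-iy)|\,\mathrm{d}t&\leq e^{\sigma y}\|f\|_1,\\
|f'(t-iy)|&\leq A\sigma e^{\sigma y},\\
|\Imag f(t-iy)|&\leq A\sinh\sigma y.
\end{align*}
Let $\psi(y)=\alpha y-A\sinh\sigma y$, and define $y_0>0$ by $\cosh\sigma y_0=r$. On $[0,y_0]$ the function $\psi$ increases from $0$ to its maximum $a_\sigma$, and $e^{\sigma y}\leq2r$. For such $y$ we therefore have $|g'(t-iy)|\leq3\alpha$ and $\Imag g(t-iy)\leq-\psi(y)$. Bounding the three factors in (\ref{eq:F}), we obtain
\begin{equation}
\label{eq:line}
\int_{\mathbb{R}}|F(t-iy)|\,\mathrm{d}t\leq6r\|f\|_1e^{-2\pi\xi\psi(y)},\quad 0\leq y\leq y_0.
\end{equation}

\textit{Step 3: Shift.} By (\ref{eq:line}) and Tonelli's theorem, the function
\begin{equation*}
V(T)=\int_0^{y_0}\big(|F(T-iy)|+|F(-T-iy)|\big)\,\mathrm{d}y
\end{equation*}
is integrable over $T>0$. Hence $V(T_j)\to0$ for some sequence $T_j\to\infty$. Apply Cauchy's theorem to the rectangle with vertices $\pm T_j$ and $\pm T_j-iy_0$. The vertical sides contribute at most $V(T_j)$, so in the limit
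\begin{equation*}
\hat h(\xi)=\int_{\mathbb{R}}F(t-iy_0)\,\mathrm{d}t.
\end{equation*}
Now (\ref{eq:line}) with $y=y_0$ gives (\ref{eq:main}).

Finally, (\ref{eq:a}) reads $a=A(r\log r-r+1)$, and therefore
\begin{equation*}
a_\sigma\geq\psi\Big(\frac{\log r}{\sigma}\Big)=a+\frac{A(r-1)^2}{2r}>a.
\end{equation*}
If $|f(t)|\leq A/(1+t^2)$, then $\|f\|_\infty\leq A$ and $\|f\|_1\leq\pi A$. Thus (\ref{eq:main}) implies (\ref{eq:old}) with $C=6\pi rA=6\pi|\alpha|/\sigma$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:nonBL}}
\label{app:nonBL}
Suppose that $\hat h$ has compact support. By Fourier inversion, $G(w)=w/\alpha+h(w)$ extends to an entire function. The identity $G(g(z))=z$ holds on $\mathbb{R}$, hence on $\mathbb{C}$, so $g$ is injective on $\mathbb{C}$. The image of $\{|z|>1\}$ under $g$ then misses the image of $\{|z|<1\}$, which is a nonempty open set. By the Casorati--Weierstrass theorem, $g$ cannot have an essential singularity at infinity, so it is a polynomial. Then $f$ is an integrable polynomial, which forces $f\equiv0$.
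\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}
As before, we may assume $\alpha>0$. The squared factor in (\ref{eq:example}) is integrable, bounded by $1$, and bandlimited to $2\epsilon$ rad/s. Hence $f$ is integrable, bounded by $A$, and bandlimited to $\tau+2\epsilon=\sigma$ rad/s.

On the imaginary axis we have $g(iy)=i\varphi(y)$, where
\begin{equation*}
\varphi(y)=\alpha y-A\sinh(\tau y)\Big(\frac{\sinh\epsilon y}{\epsilon y}\Big)^2.
\end{equation*}
The squared factor here is at least $1$, so $\varphi(y)\leq a_\tau$ for $y\geq0$. Also $\varphi(0)=0$, $\varphi'(0)=\alpha-A\tau>0$, and $\varphi(y)\to-\infty$ as $y\to\infty$. Thus $\varphi'$ has a smallest positive zero $y_1$. We have $g'(iy_1)=0$, and $0\leq\varphi\leq a_\tau$ on $[0,y_1]$.

Suppose that $|\hat h(\xi)|e^{2\pi|\xi|b}$ is bounded for some $b>a_\tau$. By Fourier inversion, $G(w)=w/\alpha+h(w)$ extends holomorphically to the strip $|\Imag w|<b$. Let $\Omega$ be the connected component of the open set $\{z:|\Imag g(z)|<b\}$ that contains $\mathbb{R}$. It also contains the segment from $0$ to $iy_1$. By the identity theorem, $G(g(z))=z$ on $\Omega$. Differentiating at $iy_1$ gives $1=G'(g(iy_1))\,g'(iy_1)=0$, a contradiction.
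\hfill$\square$

\begin{thebibliography}{11}

\bibitem{MLO}
P.~Mart\'inez-Nuevo, H.-Y. Lai, and A.~V. Oppenheim, ``Delta-ramp encoder for amplitude sampling and its interpretation as time encoding,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~10, 2019, arXiv:1802.04672.

\bibitem{MNthesis}
P.~Mart\'inez-Nuevo, ``Amplitude sampling for signal representation,'' Ph.D. dissertation, Massachusetts Institute of Technology, 2016.

\bibitem{Lai}
H.-Y. Lai, ``Reconstruction methods for level-crossing sampling,'' Master's thesis, Massachusetts Institute of Technology, 2016.

\bibitem{Watson}
G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd~ed. Cambridge University Press, 1944.

\bibitem{Platzman}
G.~W. Platzman, ``An exact integral of complete spectral equations for unsteady one-dimensional flow,'' \emph{Tellus}, vol.~16, pp. 422--431, 1964.

\bibitem{FF}
J.-D. Fournier and U.~Frisch, ``L'\'equation de Burgers d\'eterministe et statistique,'' \emph{J. M\'ec. Th\'eor. Appl.}, vol.~2, pp. 699--750, 1983.

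\bibitem{FB}
U.~Frisch and J.~Bec, ``Burgulence,'' in \emph{Les Houches 2000: New Trends in Turbulence}. Springer and EDP Sciences, 2001, arXiv:nlin/0012033.

\bibitem{RFH}
C.~Rampf, U.~Frisch, and O.~Hahn, ``Eye of the Tyger: early-time resonances and singularities in the inviscid Burgers equation,'' 2022, arXiv:2207.12416.

\bibitem{DS}
R.~J. Duffin and A.~C. Schaeffer, ``Some properties of functions of exponential type,'' \emph{Bull. Amer. Math. Soc.}, vol.~44, no.~4, pp. 236--240, 1938.

\bibitem{Boas}
R.~P. Boas, Jr., \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Brown}
J.~L. Brown, Jr., ``On the error in reconstructing a non-bandlimited function by means of the bandpass sampling theorem,'' \emph{J. Math. Anal. Appl.}, vol.~18, pp. 75--84, 1967.

\end{thebibliography}
\end{document}
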